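# Sharp Risk Asymptotics and a Honeycomb Theorem for Pairwise Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise clustering framework of Li & Liu (2021) lists k-means as its first example and targets a large number $K$ of clusters. Its bounds are stated relative to an optimal risk whose size is left undetermined. We ask how large this risk is, and whether k-means attains it. For every boundedly supported distribution on $\mathbb R^m$, we determine the asymptotics of the optimal risk over all partitions, up to one constant that does not depend on the distribution. The empirical optimum obeys the same law whenever $K=o(n)$, where $n$ is the sample size. The k-means partition misses the optimum by a constant factor for every nonuniform density, and this factor can be arbitrarily large. Our main result identifies the constant for squared distances in the plane. We prove that regular hexagons are optimal among all measurable partitions, with no constraint on cluster sizes. Consequently, for a density $\rho$, the optimal risk is asymptotic to $\frac{5}{9\sqrt3}(\int\rho^{2/3})^3K^{-2}$.

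## 1. Introduction

A clustering can be scored by summing the dissimilarities of all pairs that share a cluster. Li & Liu (2021) build a general framework on this criterion and call its squared Euclidean instance k-means. They state excess risk bounds of order $\widetilde{\mathcal O}(\sqrt{K/n})$ and $\widetilde{\mathcal O}(K/n)$, with applications to large $K$ in mind. Two questions then arise. First, the optimal risk tends to zero as $K$ grows, so an additive bound cannot be interpreted until that risk is known. Second, the pairwise criterion multiplies the k-means cost of each cluster by its mass. Do these weights still matter when all clusters are small?

We answer both questions. We first prove a limit law for the optimal risk in every dimension and show that it holds empirically for $K=o(n)$. It implies that the weights do matter, since k-means allocates its clusters suboptimally unless the density is uniform. We then determine the constant in the plane. The classical hexagon theorem applies here only to clusters of equal area. With free areas, the cluster boundaries are curved and the convex-cell argument fails. We overcome this with a sharp moment inequality in which each center has its own scale. It also shows that almost all clusters of a near-optimal partition of a square are close to regular hexagons.

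## 2. Related Work

This section reviews pairwise clustering and the geometric results that we build on.

### 2.1. Pairwise Clustering

**Risk Bounds.** Clémençon (2011) analyzes the pairwise risk through U-processes, and Joly & Lugosi (2016) allow heavy tails. Like Li & Liu (2021), they give additive bounds over classes of restricted complexity.

**Min-Sum Clustering.** On finite sets the criterion is known as min-sum clustering. Inaba et al. (1994) describe its squared Euclidean optima by weighted Voronoi diagrams, and Karthik et al. (2024) study its approximability. We know of no previous limit law for its value as $K\to\infty$.

### 2.2. Quantization and Hexagons

**Limit Laws.** The asymptotics of the k-means risk are due to Zador (1982) and Bucklew & Wise (1982). Our reduction to cubes follows their scheme, as presented by Graf & Luschgy (2000).

**Hexagon Theorems.** The moment theorem of Fejes Tóth (1972) shows that hexagons are optimal for planar k-means. Gruber (1999; 2001) gives a short proof and a stability version. The closest extensions, by Bourne et al. (2014) and Bourne & Cristoferi (2021), add a power of each cluster's mass to its cost. Cesaroni et al. (2023) study pairwise energies of lattice tilings, whose cells are congruent.

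## 3. The Pairwise Clustering Framework

We fix notation, recall the hard clustering risk, and list the instances covered.

### 3.1. Notations

Let $\mu$ be a distribution on $\mathbb R^m$ and $\rho$ the density of its absolutely continuous part. Let $\mu_n$ be the empirical distribution of an i.i.d. sample $\mathbf x_1,\dots,\mathbf x_n$. Lebesgue measure is denoted by $|\cdot|$, and $\|\rho\|_b=(\int\rho^b)^{1/b}$. All sets are Borel, and clusters may be empty.

### 3.2. Framework

Fix a norm on $\mathbb R^m$ and a dissimilarity $W(x,y)=\phi(\|x-y\|)$. For a finite measure $\nu$, put

$$S_\nu(C)=\iint_{C\times C}W\,d\nu\,d\nu,\qquad L_K(\nu)=\inf_{\mathcal C}\sum_{k=1}^K S_\nu(C_k),$$

where $\mathcal C=(C_1,\dots,C_K)$ ranges over all partitions. The expected and empirical risks are

$$L(\mathcal C)=\sum_kS_\mu(C_k),\qquad \hat L_n(\mathcal C)=\frac1{n(n-1)}\sum_k\sum_{i\ne j}W(\mathbf x_i,\mathbf x_j)\,\mathbb I\{\mathbf x_i,\mathbf x_j\in C_k\}.$$

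We denote their infima by $L_K^*$ and $\hat L^*_{n,K}$. When $\phi(0)=0$, we have $\hat L^*_{n,K}=\frac n{n-1}L_K(\mu_n)$.

### 3.3. Examples

**Example 1: Pairwise k-Means.** For $W=\|x-y\|_2^2$ and a cluster $C$ with centroid $c$,

$$S_\mu(C)=2\mu(C)\int_C\|x-c\|_2^2\,d\mu. \tag{1}$$

Ordinary k-means omits the factor $2\mu(C)$.

**Example 2: Pairwise Kernel k-Means.** The squared feature distance of the standard Gaussian kernel corresponds to $\phi(t)=2(1-e^{-t^2/2})$.

**Example 3: Metric Min-Sum Clustering.** Take $\phi(t)=t$ and any $\ell_p$ norm.

## 4. The Optimal Risk for Many Clusters

After stating two assumptions, we give the limit law and derive its consequences for learning and for k-means. The proofs are in Appendix A.

### 4.1. Assumptions

**Assumption 1.** *The support of $\mu$ is bounded.*

**Assumption 2.** *The function $\phi$ is continuous and nondecreasing, and $\phi(t)/t^r\to1$ as $t\downarrow0$ for some $r>0$.*

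Examples 1 and 2 have $r=2$, and Example 3 has $r=1$.

**Definition 1.** *Let $a=1+r/m$ and $\alpha=2/(1+a)$. Set*

$$T(C)=\iint_{C\times C}\|x-y\|^r\,dx\,dy,\qquad Q=\inf_{N\ge1}N^a\ell_N,$$

*where $\ell_N$ is the infimum of $\sum_kT(C_k)$ over partitions of $[0,1]^m$ into $N$ sets.*

### 4.2. A Basic Limit Law

**Theorem 1.** *Under Assumptions 1 and 2, we have $0<Q<\infty$ and*

$$\lim_{K\to\infty}K^aL_K^*=Q\,\|\rho\|_\alpha^2 .$$

**Remark 1.** The partitions constructed in the proof spread their clusters with density proportional to $\rho^\alpha$. For $r=2$ this is $\rho^{m/(m+1)}$, whereas k-means uses $\rho^{m/(m+2)}$.

### 4.3. Generalization and the Price of k-Means

Suppose $\mu$ is supported on $[0,1]^m$. We extend an empirical minimizer $\mathcal C$ beyond the sample as follows. Cut the cube into subcubes $B$ of side $h$. Then cut each $B$ into slabs with relative volumes $\mu_n(C_k\cap B)/\mu_n(B)$, assigning subcubes that contain no sample point arbitrarily. Call the resulting partition $\hat{\mathcal C}$.

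**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $K\to\infty$.*

*1.) If $K=o(n)$, then $\mathbb E\,\big|K^a\hat L^*_{n,K}-Q\|\rho\|_\alpha^2\big|\to0$.*

*2.) Suppose $\mu$ has a continuous positive density on $[0,1]^m$ and $K\log n=o(n)$. Choose $h$ with $Kh^m\to0$ and $nh^m/\log n\to\infty$. Then $L(\hat{\mathcal C})-L_K^*=o_P(K^{-a})$.*

In result (1), $o(n)$ cannot be replaced by $\mathcal O(n)$, because $\hat L^*_{n,n}=0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $r=2$ and the Euclidean norm, and let $\mu$ be absolutely continuous. If $\mathcal V_K$ is the Voronoi partition of an optimal set of $K$ centers for ordinary k-means, then*

$$\liminf_{K\to\infty}\frac{L(\mathcal V_K)}{L^*_K}\ \ge\ \frac{\|\rho\|_{m/(m+2)}}{\|\rho\|_{m/(m+1)}^2}.$$

*The right side exceeds $1$ unless $\rho$ is almost everywhere constant on $\{\rho>0\}$. In every dimension, it is unbounded over $\rho$.*

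**Remark 2. [Proof Techniques]** We convert a labeling of the sample into disjoint subsets that almost fill each of finitely many cubes. A cluster with substantial mass in two cubes is expensive, so the cubes can be treated separately. No uniform deviation bound over partitions is needed.

## 5. The Exact Constant in the Plane

We now compute $Q$ for $m=r=2$ and the Euclidean norm, and then compare our results with earlier ones. The proofs are in Appendix B.

### 5.1. A Honeycomb Theorem

Let $\Omega$ be a convex polygon with at most six sides, and put $v_0=18\sqrt3/5$ and $\tau=17/5$.

**Theorem 4.** *For any centers $c_1,\dots,c_K\in\mathbb R^2$ and scales $s_1,\dots,s_K>0$, let $q_k(x)=\|x-c_k\|^2/s_k+s_k$ and $q=\min_kq_k$. Then*

$$\int_\Omega\min\{q,\tau\}\,dx\ \ge\ 3|\Omega|-v_0K+\sum_{k=1}^K\min\{1,(1-s_k)^2\}.$$

**Remark 3. [Proof Techniques]** The regions on which a given $q_k$ is smallest need not be convex or connected. However, each sublevel set of $q$ is a union of discs. We bound its area using a separate power diagram at each level, which restores convex cells. We then show that unequal scales lose more than they can gain from cells with different numbers of sides.

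**Theorem 5.** *Every partition $C_1,\dots,C_K$ of $\Omega$ satisfies*

$$\sum_{k=1}^KT(C_k)\ \ge\ \frac1K\Big(\sum_{k=1}^K\sqrt{T(C_k)}\Big)^2\ \ge\ \frac5{9\sqrt3}\,\frac{|\Omega|^3}{K^2}.$$

The right side is the cost of $K$ regular hexagons of area $|\Omega|/K$.

**Theorem 6.** *Let $m=r=2$, with the Euclidean norm.*

*1.) We have $Q=5/(9\sqrt3)$. Hence, under Assumptions 1 and 2,*

$$\lim_{K\to\infty}K^2L_K^*=\frac5{9\sqrt3}\Big(\int\rho^{2/3}\Big)^3 .$$

*2.) Consider partitions of the unit square with $K^2\sum_kT(C_k)\to Q$. For every $\varepsilon>0$, all but $o(K)$ clusters satisfy $|C_k\triangle H_k|\le\varepsilon/K$ for some regular hexagon $H_k$ of area $1/K$.*

### 5.2. Comparison with Related Work

**Moment Bounds.** For clusters of equal area, the bound on $\sum_kT(C_k)$ follows from (1) and Fejes Tóth's theorem. For free areas, the standard comparison with discs gives only $Q\ge1/\pi$. Theorem 5 gives the exact constant. Bourne et al. (2014) and Bourne & Cristoferi (2021) also allow free areas, but their mass term is additive, so their optimal cells remain convex polygons. In (1), the mass multiplies the cost.

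**Additive Risk Bounds.** For a planar density and $r=2$, the optimal risk has order $K^{-2}$. The rates $\sqrt{K/n}$ and $K/n$ stated by Li & Liu (2021) are negligible against it only if $K=o(n^{1/5})$ and $K=o(n^{1/3})$, respectively. Theorem 2 gives vanishing relative excess risk up to $K=o(n/\log n)$, against all partitions. Our statement is asymptotic for a fixed distribution, while theirs are finite-sample bounds.

## 6. Conclusion

We determined the optimal pairwise risk for many clusters and showed that a sample recovers it when $K=o(n)$. For squared distances and uniform planar data, the pairwise criterion and k-means select the same hexagons. For nonuniform densities, k-means remains suboptimal in the limit. We leave open the value of $Q$ for $m\ge3$ and for the planar case $r=1$.

## Appendix A. Proofs for Section 4

By Assumption 2, $\phi(t)$ lies between two positive multiples of $t^r$ on every bounded interval.

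### A.1. Auxiliary Lemmas

**Lemma 1.** *If $\nu$ has mass $M$ and is carried by a fixed bounded set, then $L_N(\nu)\le cM^2N^{-a}$, with $c$ independent of $\nu$ and $N$. If $\nu$ is carried by a compact null set, then $L_N(\nu)=o(N^{-a})$.*

*Proof.* Suppose $N$ disjoint sets of diameter at most $\delta$ carry $\nu$, and put $\theta=M/N$. Make each atom of mass at least $\theta$ a singleton cluster, at zero cost. By compactness, the rest of each set splits into finitely many pieces of mass less than $\theta$. Merge these greedily into clusters of mass at most $2\theta$, all but one of which have mass at least $\theta$. This uses at most $2N$ clusters in total, so $L_{2N}(\nu)\le2\phi(\delta)M^2/N$.

A grid gives $\delta=\mathcal O(N^{-1/m})$ for a bounded set, and $\delta=o(N^{-1/m})$ for a compact null set. ∎

We also need a converse. If $\nu$ has bounded density and bounded support, every ball whose radius is a small enough multiple of $\nu(D)^{1/m}$ has mass at most $\nu(D)/2$. Therefore

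$$S_\nu(D)\ge c'\,\nu(D)^{1+a} \tag{2}$$

for some $c'>0$ and all sets $D$.

**Lemma 2.** *We have $N^a\ell_N\to Q\in(0,\infty)$. Moreover, there are numbers $Q_\eta$, tending to $Q$ as $\eta\downarrow0$, with the following property. If disjoint subsets $D_1,\dots,D_N$ of a cube $\Omega$ cover all but a fraction $\eta$ of it, then*

$$\sum_kT(D_k)\ge Q_\eta|\Omega|^{1+a}N^{-a}.$$

*Proof.* Positivity of $Q$ follows from (2) and Jensen's inequality. By scaling, take $|\Omega|=1$. Replacing a configuration by $j^m$ copies scaled by $1/j$ preserves both $N^a\sum_kT(D_k)$ and the uncovered fraction. Thus $\ell_N\le j^{-ma}\ell_{N_0}$ for $j=\lfloor(N/N_0)^{1/m}\rfloor$, which proves the convergence.

For the last claim, partition the uncovered set into $\lceil tN\rceil$ clusters by Lemma 1, applied to the pure power. This gives

$$Q(N+\lceil tN\rceil)^{-a}\le\sum_kT(D_k)+c\eta^2(tN)^{-a}.$$

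By replication we may let $N\to\infty$. Taking $t=\eta^{1/a}$ yields the claim with $Q_\eta=Q(1+\eta^{1/a})^{-a}-c\eta$. ∎

**Lemma 3.** *Partition a fixed cube into $h^{-m}$ congruent subcubes $B$, where $Kh^m\to0$. On this cube, let $\nu$ be a fixed measure with bounded density, and let $\nu'$ be any finite measure. Suppose $D_1,\dots,D_K$ are disjoint and $\nu(D_k\cap B)\le\nu'(C_k\cap B)$ for all $k$ and $B$. Put*

$$Y=K^a\sum_kS_\nu(D_k),\qquad Y'=K^a\sum_kS_{\nu'}(C_k).$$

*Then $Y\le(1+o(1))Y'+o(1)$, uniformly in $\nu'$ and in the sets.*

*Proof.* Fix $\eta>0$. For small $h$ and all subcubes $B,B'$,

$$\sup_{B\times B'}W\le(1+\eta)\inf_{B\times B'}W+c_\eta h^r.$$

For distances below a large multiple of $h$, the last term suffices. From there up to a small constant, use $\phi(t)\sim t^r$. Beyond that constant, use the positivity and uniform continuity of $\phi$.

Integrating gives $Y\le(1+\eta)Y'+c_\eta K^ah^r\sum_k\nu(D_k)^2$. By Hölder's inequality and (2),

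$$\sum_k\nu(D_k)^2\le\Big(\sum_k\nu(D_k)^{1+a}\Big)^{1/a}\Big(\sum_k\nu(D_k)\Big)^{1-1/a}=\mathcal O(Y^{1/a}/K).$$

The error term is therefore $\mathcal O\big((Kh^m)^{r/m}(1+Y)\big)$. Absorb it into the left side and let $\eta\downarrow0$. ∎

### A.2. Proofs of Theorems 1 and 2

**Reduction to cubes.** Fix a small $\eta>0$. Slice $\{\rho>0\}$ into the sets $\{(1+\eta)^i\le\rho<(1+\eta)^{i+1}\}$, and remove a null set carrying the singular part of $\mu$. The Lebesgue differentiation and Vitali covering theorems give finitely many disjoint closed cubes $\Omega_j$, sets $F_j\subset\Omega_j$, and numbers $\rho_j>0$ such that:

- $\rho_j\,dx\le d\mu\le(1+\eta)\rho_j\,dx$ on $F_j$;
- $|F_j|\ge(1-\eta)|\Omega_j|$ and $\mu(\Omega_j)\le(1+\eta)\rho_j|\Omega_j|$;
- $|\phi(t)-t^r|\le\eta t^r$ for $t\le\operatorname{diam}\Omega_j$;
- $|\{\rho>0\}\setminus\bigcup_jF_j|=\mathcal O(\eta)$.

For $0<b\le1$, it follows that $\sum_j\rho_j^b|\Omega_j|\to\int\rho^b$ as $\eta\downarrow0$. Put $w_j=\rho_j^\alpha|\Omega_j|$ and $w=\sum_jw_j$. Then $w_j^{1+a}=\rho_j^2|\Omega_j|^{1+a}$ and $w^{1+a}\to\|\rho\|_\alpha^2$. If $\rho=0$, there are no cubes and the lower bound below is trivial.

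**Upper bound.** Fix $t\in(0,1/2)$. Partition $F_j$ by restricting a near-optimal partition of $\Omega_j$ into $\lfloor(1-2t)Kw_j/w\rfloor$ sets. Give $\lfloor tK\rfloor$ clusters to a compact null set carrying all but $\eta$ of the singular mass. Give another $\lfloor tK\rfloor$ clusters to the remainder, whose mass $M_\eta$ tends to zero with $\eta$. Lemmas 1 and 2 yield

$$\limsup_K K^aL_K^*\le(1+\eta)^3(1-2t)^{-a}Qw^{1+a}+cM_\eta^2t^{-a}.$$

Letting $\eta\downarrow0$ and then $t\downarrow0$ gives

$$\limsup_KK^aL_K^*\le y:=Q\|\rho\|_\alpha^2. \tag{3}$$

**Lower bound.** Let $K=o(n)$. Choose $h$ with $1/h$ an integer, $Kh^m\to0$ and $nh^m\to\infty$. Partition each $\Omega_j$ into $h^{-m}$ congruent subcubes $B$. Since

$$\mathbb E\sum_{B\subset\Omega_j}|\mu_n(B)-\mu(B)|\le(nh^m)^{-1/2},$$

with probability tending to one this sum is at most $\eta\rho_j|\Omega_j|$ for every $j$. We work on that event.

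Consider any partition with $K^a\sum_kS_{\mu_n}(C_k)\le A$, for a fixed $A>y$. In each $B\subset\Omega_j$, choose disjoint sets $D_{kB}$ with

$$\rho_j|D_{kB}|=\mu_n(C_k\cap B)\min\{1,\rho_j|B|/\mu_n(B)\},$$

taking them empty if $\mu_n(B)=0$. Let $D_{kj}=\bigcup_{B\subset\Omega_j}D_{kB}$. These sets leave uncovered a volume

$$\sum_{B\subset\Omega_j}\big(|B|-\mu_n(B)/\rho_j\big)_+\le2\eta|\Omega_j|.$$

Call $k$ *heavy in* $j$ if $|D_{kj}|\ge\eta|\Omega_j|/K$, and let $N_j$ count these indices. The heavy sets cover all but a fraction $3\eta$ of $\Omega_j$. Apply Lemma 3 in each cube with $d\nu=\rho_j\,dx$, and then apply Lemma 2. We obtain

$$K^a\sum_kS_{\mu_n}(C_k)\ge(1-\eta)Q_{3\eta}\sum_jw_j^{1+a}(N_j/K)^{-a}-o(1). \tag{4}$$

The cubes are at positive distance from one another. Hence a cluster that is heavy in two cubes costs at least a positive multiple of $K^{-2}$, and there are only $\mathcal O(K^{2-a})=o(K)$ such clusters. Thus $\sum_jN_j\le K+o(K)$. By Hölder's inequality, the sum on the right of (4) is at least $w^{1+a}-o(1)$.

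Since $\eta$ is arbitrary, the nonnegative variable $Z_K=K^a\hat L^*_{n,K}$ satisfies $\mathbb E(y-Z_K)_+\to0$. As $\hat L_n$ is unbiased, $\mathbb EZ_K\le K^aL_K^*$. Taking $n=K^2$ and using (3) proves Theorem 1. The identity

$$\mathbb E|Z_K-y|=\mathbb EZ_K-y+2\mathbb E(y-Z_K)_+$$

then proves result (1) of Theorem 2.

For result (2), Chernoff's inequality and a union bound give $\max_B|\mu_n(B)/\mu(B)-1|\to0$ in probability. Since $\rho$ is positive and uniformly continuous,

$$\mu(\hat C_k\cap B)\le(1+o_P(1))\,\mu_n(C_k\cap B)$$

uniformly in $k$ and $B$. Lemma 3 and result (1) give $K^aL(\hat{\mathcal C})\le y+o_P(1)$. Theorem 1 completes the proof. ∎

### A.3. Proof of Theorem 3

We use Theorem 7.5 of Graf & Luschgy (2000). For an absolutely continuous distribution with bounded support, it states that the uniform distribution on $K$ optimal k-means centers converges weakly to the probability measure $\lambda$ with density proportional to $\rho^{m/(m+2)}=\rho^{1/a}$.

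We may restrict to a subsequence on which $K^aL(\mathcal V_K)$ is bounded. The proof of (4) applies verbatim with $\mu$ in place of $\mu_n$.

The k-means risk tends to zero, and balls of a fixed radius centered in the support have mass bounded below. So the distance to the nearest center tends to zero uniformly on the support. A cluster that is heavy in $j$ therefore has its center within $o(1)$ of $\Omega_j$. Hence $\limsup N_j/K\le\lambda(\Omega_j)$.

By Jensen's inequality, $\lambda(\Omega_j)^a\le(1+\eta)\rho_j|\Omega_j|^a/\|\rho\|_{1/a}$. Substituting into (4) gives

$$\liminf_KK^aL(\mathcal V_K)\ge\frac{1-\eta}{1+\eta}\,Q_{3\eta}\,\|\rho\|_{1/a}\sum_j\rho_j|\Omega_j|.$$

The right side tends to $Q\|\rho\|_{1/a}$ as $\eta\downarrow0$, and Theorem 1 gives the stated ratio.

Hölder's inequality gives $\|\rho\|_\alpha^2\le\|\rho\|_1\|\rho\|_{1/a}$, with equality only if $\rho$ is constant on $\{\rho>0\}$. Finally, spread mass $1-\varepsilon$ uniformly on a set of volume $1$, and mass $\varepsilon$ uniformly on a disjoint set of volume $\varepsilon^{-m}$. Then $\int\rho^\alpha\le2$, while $\|\rho\|_{1/a}\ge1/\varepsilon$. ∎

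## Appendix B. Proofs for Section 5

### B.1. The Area Covered by Unequal Discs

For $\beta\in[0,1]$ and $d\ge3$, put

$$b_d=d\arctan\big(\beta\tan(\pi/d)\big)\in[0,\pi],\qquad\Delta=b_6-b_7.$$

The derivative of $\omega\mapsto\arctan(\beta\tan\omega)$ is $F(\sin^2\omega)$, where

$$F(z)=\frac\beta{1-(1-\beta^2)z}.$$

Hence this function of $\omega$ is convex on $[0,\pi/2)$. Its perspective $b_d$ is convex and nonincreasing in $d$.

The first lemma is a dual form of Fejes Tóth's moment lemma. We give a direct proof.

**Lemma 4.** *If $P$ is a convex $d$-gon and $D$ is a disc of squared radius $R$, then*

$$|P\cap D|\le\beta|P|+R(\pi-b_d).$$

*Proof.* By scaling and continuity, take $R=1$ and $0<\beta<1$. Moving the center of $D$ to its nearest point in $P$ does not decrease $|P\cap D|$. By continuity, we may then assume that the center is interior to $P$.

Suppose a side subtends the angle $2\omega$ at the center, and put $t=\tan\omega$. We claim that it contains a segment of relative length at most $\beta$ that subtends at least $2\arctan(\beta t)$.

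Parametrize the side by $[x_1,x_2]$, with origin at the foot of the perpendicular from the center and with the length of that perpendicular as unit. Among intervals of a given length, the centered one subtends the largest angle, so $x_2-x_1\ge2t$. If $[-\beta t,\beta t]\subset[x_1,x_2]$, this segment proves the claim.

Otherwise, by symmetry, we may assume $x_1>-\beta t$. Take the segment that starts at $x_1$ and has length $\beta(x_2-x_1)$, and let $\vartheta$ be the angle it subtends. The angle subtended by $[x,x+l]$ has cotangent $(1+x^2)/l+x$. Therefore

$$\cot\vartheta=\frac{\cot2\omega-(1-\beta)x_1}\beta\le\frac{1-t^2+2\beta(1-\beta)t^2}{2\beta t}\le\frac{1-\beta^2t^2}{2\beta t}.$$

The last expression is $\cot(2\arctan(\beta t))$, which proves the claim.

Now consider the triangle spanned by the center and the side. The part over the chosen segment has at most a fraction $\beta$ of its area. The rest meets $D$ inside sectors of total area at most $\omega-\arctan(\beta\tan\omega)$. Sum over the sides, whose half-angles add up to $\pi$, and apply Jensen's inequality. ∎

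**Lemma 5.** *We have $0\le\Delta\le1/12$ and $b_5-b_6\ge\frac43\Delta$.*

*Proof.* Write $b_d=\pi\int_0^1F(z_d)\,dt$ with $z_d=\sin^2(\pi t/d)$. Then

$$z_5-z_6=\sin\tfrac{11\pi t}{30}\,\sin\tfrac{\pi t}{30},\qquad z_6-z_7=\sin\tfrac{13\pi t}{42}\,\sin\tfrac{\pi t}{42}.$$

We have $\sin\frac{11\pi t}{30}\ge\sin\frac{13\pi t}{42}$ and $\sin\frac{\pi t}{30}\ge0.99\,\frac{\pi t}{30}\ge\frac43\sin\frac{\pi t}{42}$. Since $F$ is convex and nondecreasing, the second claim follows.

On $[0,1/4]$, we have $F'\le\frac{16}9\beta(1-\beta^2)<1$. Hence

$$\Delta\le\pi\int_0^1\frac{13\pi^2t^2}{42^2}\,dt=\frac{13\pi^3}{5292}<\frac1{12}.\qquad∎$$

The next lemma weighs pentagons against heptagons, an idea familiar from packings of nearly equal discs (Blind, 1969).

**Lemma 6.** *If discs $D_1,\dots,D_K$ have squared radii $R_k\in[0,\bar R]$, then*

$$\Big|\Omega\cap\bigcup_kD_k\Big|\le\beta|\Omega|+\sum_k\Big[R_k(\pi-b_6)+\Delta\,(3\bar R-4R_k)_+\Big].$$

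*Proof.* Every summand is nonnegative, so we may delete repeated discs. Let $c_k$ be the centers. Let $P_k$ be the set of $x\in\Omega$ at which $\|x-c_l\|^2-R_l$ is minimized by $l=k$. The sets $P_k$ of positive area are convex polygons that tile $\Omega$, and we keep only their indices. A point of $P_k$ that lies in some disc lies in $D_k$.

Let $P_k$ have $d_k$ sides. We recall why $\sum_k(d_k-6)\le0$. The quantity $\frac\pi3\sum_k(d_k-6)$ is the sum of (interior angle $-\,2\pi/3$) over all corners of all cells. At a point that is not a vertex of $\Omega$, either at least three corners fill the angle $2\pi$, or at least two fill the angle $\pi$. Such points contribute at most zero. The vertices of $\Omega$ together contribute at most zero, because $\Omega$ has at most six sides.

For $d\ge6$, convexity gives $b_6-b_d\le(d-6)\Delta$. For $3\le d\le5$, convexity and Lemma 5 give $b_6-b_d\le-\frac43(6-d)\Delta$. In both cases,

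$$R_k(b_6-b_{d_k})\le\bar R\Delta\,(d_k-6)+\Delta\,(3\bar R-4R_k)_+.$$

Apply Lemma 4 to each pair $P_k,D_k$ and sum over $k$. ∎

### B.2. Proof of Theorem 4

The set $D_k(u)=\{q_k<u\}$ is a disc of squared radius $(us_k-s_k^2)_+\le u^2/4$. For $0\le u\le\tau$, apply Lemma 6 with

$$\bar R=u^2/4,\qquad\beta(u)=\sqrt{\tfrac53\big(u-\tfrac{14}5\big)_+}\ .$$

Write $A(u)$ and $\Delta(u)$ for the corresponding values of $\pi-b_6$ and $\Delta$. Since $\int_0^\tau(1-\beta)\,du=3$,

$$\int_\Omega\min\{q,\tau\}\,dx=\int_0^\tau\Big|\Omega\setminus\bigcup_kD_k(u)\Big|\,du\ \ge\ 3|\Omega|-\sum_k\big[\Gamma(s_k)+\Xi(s_k)\big], \tag{5}$$

where

$$\Gamma(s)=\int_0^\tau(us-s^2)_+A(u)\,du,\qquad \Xi(s)=\int_{14/5}^{17/5}\Delta(u)\Big(\tfrac34u^2-4(us-s^2)_+\Big)_+du.$$

**The main term.** Let $H$ be the regular hexagon centered at $0$ with squared inradius $9/5$. Its squared circumradius is $12/5$, and $|H|=\int_H\|x\|^2dx=v_0$.

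For $1<u\le\tau$, the part of the circle $\|x\|^2=u-1$ inside $H$ subtends a total angle $2A(u)$. Also, $A(u)=\pi$ for $u\le14/5$. Integration in polar coordinates gives

$$\int_0^\tau A\,du=\pi+v_0,\qquad\int_0^\tau uA\,du=\frac\pi2+2v_0.$$

For $s\le14/5$, it follows that

$$\Gamma(s)=s\Big(\frac\pi2+2v_0\Big)-s^2(\pi+v_0)+\frac{\pi s^3}2=v_0-(1-s)^2\Big(v_0-\frac{\pi s}2\Big).$$

Since $v_0-7\pi/5>9/5$, this is at most $v_0-\frac95(1-s)^2$. For $s>14/5$, we have $\Gamma(s)\le\frac\pi2s(\tau-s)_+^2<2$.

**The error term.** As a polynomial in $s$, the expression

$$16(1-s)^2-\big(\tfrac34u^2-4us+4s^2\big)$$

has leading coefficient $12$ and discriminant $4(13u^2-64u+64)$. The discriminant is negative at $u=14/5$ and at $u=17/5$, and hence between them by convexity. So the expression is positive for these $u$. Using also $\frac34u^2<9$ and Lemma 5, we obtain

$$\Xi(s)\le\tfrac35\cdot\tfrac1{12}\min\{16(1-s)^2,9\}=\min\big\{\tfrac45(1-s)^2,\tfrac9{20}\big\}.$$

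Therefore $\Gamma(s)+\Xi(s)\le v_0-\min\{1,(1-s)^2\}$ for every $s>0$. Substituting into (5) proves the theorem. ∎

### B.3. Proof of Theorem 5

The first inequality is Cauchy–Schwarz. For the second, rescale so that $|\Omega|=Kv_0$.

For each cluster of positive area $v_k$, let $c_k$ be its centroid and put $s_k^2=v_k^{-1}\int_{C_k}\|x-c_k\|^2dx$. By (1), $T(C_k)=2v_k^2s_k^2$, and so

$$\sqrt{2T(C_k)}=2v_ks_k=\int_{C_k}q_k\,dx.$$

Applying Theorem 4 to these at most $K$ centers gives

$$\sum_k\sqrt{2T(C_k)}\ \ge\ \int_\Omega\min\{q,\tau\}\,dx\ \ge\ 2Kv_0. \tag{6}$$

Thus $K^{-1}\big(\sum_k\sqrt{T(C_k)}\big)^2\ge2Kv_0^2=(2/v_0)|\Omega|^3K^{-2}$. Finally, $2/v_0=5/(9\sqrt3)$. ∎

### B.4. Proof of Theorem 6

**Result (1).** Theorem 5 gives $Q\ge2/v_0$. In the tiling by regular hexagons of area $1/N$, each tile costs $(2/v_0)N^{-3}$, and $N+\mathcal O(\sqrt N)$ tiles meet the unit square. Hence $Q\le2/v_0$. Now apply Theorem 1.

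**Result (2).** We use a classical fact (Fejes Tóth, 1972, Chapter III). In a packing of discs of radius $t$, every Voronoi cell has area at least $2\sqrt3\,t^2$, with equality only for a circumscribed regular hexagon.

Rescale as in B.3, so that $\sum_kT(C_k)=2Kv_0^2+o(K)$. By Cauchy–Schwarz, the left side of (6) is $2Kv_0+o(K)$. Every inequality leading to (6) therefore has slack $o(K)$. In particular, only $o(K)$ clusters are null, and we discard them.

Put $e=q_k-\min\{q,\tau\}\ge0$ on $C_k$. Each of the following four quantities has sum $o(K)$ over $k$:

$$\min\{1,(1-s_k)^2\},\qquad(v_ks_k-v_0)^2,\qquad\int_{C_k}e,\qquad\int_0^{14/5}\Big|D_k(u)\cap\bigcup_{l\ne k}D_l(u)\Big|\,du.$$

The first and third are slack terms in (6). For the second, expand the square and use (6). For the fourth, Lemma 6 is the union bound when $u\le14/5$, and the sum of the overlaps is at most twice its slack.

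Fix a small $\delta>0$, and call $k$ *regular* if all four quantities are at most $\delta$. The first and fourth conditions force regular centers to be at distance at least $1$ from each other. So the discs of radius $10$ around them have bounded overlap. It follows that all but $o(K)$ indices $k$ are regular and have three further properties:

- the disc of radius $10$ around $c_k$ lies in $\Omega$;
- it contains only regular centers;
- the integral of $e$ over it is at most $\delta$.

It remains to show that such clusters approach regular hexagons as $\delta\to0$. Take any sequence of them with $\delta\to0$, and translate $c_k$ to $0$. Along a subsequence, the centers within distance $10$ converge to a finite set $X\ni0$. By the overlap condition, the discs of radius $\sqrt{9/5}$ around the points of $X$ form a packing. Let $V$ be the Voronoi cell of $0$ in $X$, and let $U=\{\|x\|<2\}$.

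On $U$, every center farther than $10$ from the origin has $q_l(x)\ge2\|x-c_l\|\ge16$. Hence $q\to1+\operatorname{dist}(\cdot,X)^2$ uniformly on $U$. Since $e\ge(q-\tau)_+$ and $\int_Ue\to0$, we have $\|x\|^2\le12/5$ on $V\cap U$. By convexity, $V\subset U$.

The function $e$ is eventually bounded away from zero in each of three cases:

- on $C_k\setminus U$;
- on $C_k$, within any compact subset of $U\setminus V$;
- off $C_k$, within any compact subset of the interior of $V$.

The integrals of $e$ over $C_k$ and over $U$ tend to zero, so $|C_k\triangle V|\to0$. Thus $|V|=\lim v_k=v_0=2\sqrt3\cdot\frac95$. By the classical fact, $V$ is a regular hexagon. ∎
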